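\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,url}
\usepackage[hmargin=3cm,vmargin=3cm]{geometry}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Fact}[Theorem]{Fact}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem*{OpenQ}{Open Question}

\newcommand{\seq}[1]{\mathbf{#1}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\UE}{\overline{E}}
\DeclareMathOperator{\bias}{bias}
\DeclareMathOperator{\dom}{dom}

\begin{document}

\title{Un-biasing Santha--Vazirani Sources:\\ Turing Reductions Do No Better Than Finite Tables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study random number generators in which the distribution of each symbol, given the earlier ones, is only known to lie in a rational polytope of strictly positive distributions on a finite alphabet. The quality of an infinite sequence is measured by its limiting frequencies along computable sets of positions. We prove that, in the worst case over such sources, Turing reductions can confine these frequencies to a given rational polytope exactly when finite look-up tables can approximately confine the distribution of \emph{one} output symbol to it. The limitation holds almost surely for a comeagre set of sources, even if the reduction is partial and is chosen after the whole input is known.

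Consequently, for every rational $0<\varepsilon<1/2$ there is a sequence of bias $\varepsilon$ which computes no sequence of smaller bias. For a bias that drifts slowly and may depend on past bits, the worst-case residual bias of von Neumann normalisation is within a factor of two of the best possible. The direction of time is essential: if each bit has bias at most $\varepsilon$ given the \emph{later} bits, an explicit recurrence almost surely produces a Martin-L\"of random sequence.
\end{abstract}

\section{Introduction}

The raw output of a quantum random number generator (QRNG) is biased, and the bias changes while the device runs. The usual remedy is von Neumann normalisation~\cite{vN}, which reads the bits in pairs and keeps the first bit of each unequal pair. Abbott and Calude~\cite{AC} bounded its error for independent bits with a slowly drifting bias and studied its effect on the algorithmic randomness of infinite sequences. They asked what happens when bits depend on their predecessors, and they cautioned that un-biasing treats only one symptom of non-randomness. This raises a broader question: once independence is lost, how much bias can \emph{any} algorithm remove from an infinite sequence?

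The standard model of dependence is due to Santha and Vazirani~\cite{SV}. Given the past, each bit equals $1$ with a probability in $[1/2-\varepsilon,1/2+\varepsilon]$. They proved that every Boolean function of finitely many bits, which we call a \emph{table}, has bias at least $\varepsilon$ on some such source. Beigi, Etesami and Gohari~\cite{BEG} extended the model to larger alphabets.

In these results the table is fixed first, and the source is then chosen to spoil one output symbol. A Turing reduction has more freedom. It may be chosen to suit the source, or even the individual sequence. It may wait for a favourable stretch of input, and diverge on sources that never supply one. Its output is judged only in the limit. Freedom of this kind is known to help: it allows Martin-L\"of randomness to be extracted from large classes of unknown measures~\cite{BM}, and any positive effective packing dimension to be raised arbitrarily close to one~\cite{FHPVW}.

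The closest negative results are the following. Miller~\cite{Miller} constructed a sequence of effective Hausdorff dimension $1/2$ which computes nothing of larger dimension. Greenberg and Miller~\cite{GM} found a sequence of dimension one which computes no Martin-L\"of random sequence. Freer and Kjos-Hanssen~\cite{FK} showed that each single reduction fails to produce an unbiased sequence from some input of complex packing dimension one. De Cooman and De Bock~\cite{CB} defined randomness with respect to an interval of probabilities, and found sequences that are random for an interval but for no computable forecast of smaller width. Their theorem concerns the sequence itself, rather than the sequences it computes. None of these results determines how much bias can be removed.

Our main result answers the question for all finite input and output alphabets. Suppose that the conditional distributions of the source lie in a rational polytope $I$ of strictly positive distributions, and let $J$ be a rational polytope of output distributions. We show that the following are equivalent (Theorems~\ref{main} and~\ref{equiv}):
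\begin{itemize}
\item every sequence that is random for $I$ computes a sequence whose limiting frequencies, along all computable sets of positions, lie in $J$;
\item finite tables can bring the distribution of one output symbol arbitrarily close to $J$, uniformly over the sources.
\end{itemize}
Thus every impossibility theorem for tables on these sources becomes a theorem about Turing degrees, with the same constants. In particular we obtain an analogue of Miller's theorem for bias: every rational in $(0,1/2)$ is the least bias computable from some sequence (Corollary~\ref{degree}). For the drift model of~\cite{AC}, with the drift allowed to depend on past bits, no algorithm improves on the worst-case bias of von Neumann normalisation by a factor of two (Theorem~\ref{drift}).

The main obstacle is that reductions can be partial. Section~\ref{finite} removes it with a purely finite theorem: a table which is defined with high probability under just one source is, up to a small error, no better than a total table. Section~\ref{infinite} passes to infinite sequences by a category argument on the space of sources. Section~\ref{time} shows that the equivalence fails completely when time is reversed, although tables have the same power in both directions.

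\section{Notation}

Let $B=\{0,1\}$, and let $\Sigma$ and $\Gamma$ be finite alphabets with at least two letters. The sets of strings and of infinite sequences over $\Sigma$ are $\Sigma^*$ and $\Sigma^\omega$, and $\lambda$ is the empty string. The prefix of length $n$ of $\seq{x}=x_1x_2\dots$ is $\seq{x}(n)$. We write $\sigma\sqsubseteq\tau$ if $\sigma$ is a prefix of $\tau$, and put $[\sigma]=\sigma\Sigma^\omega$. The Lebesgue measure on $B^\omega$ is $\mu_L$. We say that $\seq{x}$ \emph{computes} $\seq{y}$ if $\seq{y}=\Phi^{\seq{x}}$ for some Turing functional $\Phi$. See~\cite{DH} for computability and algorithmic randomness.

The set of distributions on $\Gamma$ is $\Delta(\Gamma)$, and $q\cdot g=\sum_\gamma q(\gamma)g(\gamma)$ for $g:\Gamma\to\R$. Distances in $\Delta(\Gamma)$ are total variation distances, and $J^\eta$ is the closed $\eta$-neighbourhood of $J$ in $\Delta(\Gamma)$. For a non-empty compact convex set $J$ put $h_J(g)=\max_{q\in J}q\cdot g$. The minimax theorem gives
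\begin{equation}\label{dist}
\operatorname{dist}(q,J)=\max_{g:\Gamma\to[0,1]}\big(q\cdot g-h_J(g)\big).
\end{equation}
A \emph{rational polytope} is the convex hull of a finite non-empty set of rational points. A distribution on $B$ is identified with the probability of $1$.

Let $\seq{y}\in\Gamma^\omega$. For each infinite computable set $S=\{s_1<s_2<\dots\}$, take all limit points of the empirical distributions of $y_{s_1},\dots,y_{s_N}$ as $N\to\infty$. The \emph{frequency set} $F(\seq{y})\subseteq\Delta(\Gamma)$ is the closed convex hull of all these points. Thus
\begin{equation}\label{support}
h_{F(\seq{y})}(g)=\sup_S\ \limsup_{N\to\infty}\frac1N\sum_{i=1}^N g(y_{s_i}).
\end{equation}
For $\seq{y}\in B^\omega$ we put $\bias(\seq{y})=\max\{|q-1/2| : q\in F(\seq{y})\}$. Sequences of bias zero are called stochastically bi-immune in~\cite{FK}. They include all Martin-L\"of random, Schnorr random and Church stochastic sequences.

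\section{The finite case}\label{finite}

\subsection{Sources and upper expectations}

We begin by describing what is known about the generator.

\begin{Definition}
A \emph{tolerance set} is a rational polytope $I\subseteq\Delta(\Sigma)$ such that
$$m=\min\{p(a) : p\in I,\ a\in\Sigma\}>0.$$
An \emph{$I$-source} is a probability measure $\mu$ on $\Sigma^\omega$ such that, for every $\sigma\in\Sigma^*$, the distribution $\mu_\sigma$ of the next symbol given the prefix $\sigma$ belongs to $I$.
\end{Definition}

Throughout, $I$ is a tolerance set. The sources of Santha and Vazirani correspond to $I_\varepsilon=[1/2-\varepsilon,1/2+\varepsilon]$.

For a bounded Borel function $G$ on $\Sigma^\omega$ define
$$\UE(G\mid\sigma)=\sup_\mu\int G(\sigma\seq{x})\,d\mu(\seq{x}),\qquad \UE(G)=\UE(G\mid\lambda),$$
where $\mu$ ranges over the $I$-sources. An $I$-source consists of a first distribution $p\in I$ and a freely chosen $I$-source after each letter. Hence
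\begin{equation}\label{rec}
\UE(G\mid\sigma)=\max_{p\in I}\sum_{a\in\Sigma}p(a)\,\UE(G\mid\sigma a).
\end{equation}

\subsection{Tables}

\begin{Definition}
A \emph{table} is a function $f:\Sigma^n\to\Gamma$ with $n\ge0$, also regarded as a function on $\Sigma^\omega$. The set of distributions of $f$ under all $I$-sources is $I[f]$. For a non-empty compact convex $J\subseteq\Delta(\Gamma)$ we write $I\Rightarrow J$ if for every $\eta>0$ there is a table $f$ with $I[f]\subseteq J^\eta$.
\end{Definition}

We need two known facts, and include their short proofs. The first is a form of the Santha--Vazirani bound. The reweighting argument is that of Reingold, Vadhan and Wigderson~\cite{RVW}.

\begin{Fact}\label{sv}
Let $\Sigma=\Gamma=B$, $I=[a,b]$ and $R=\frac{b(1-a)}{a(1-b)}$. If $I\Rightarrow[c,d]$, then $d(1-c)\ge Rc(1-d)$.
\end{Fact}
\begin{proof}
Let $f$ be a table. Start from independent bits whose odds of being $1$ are the geometric mean of $a/(1-a)$ and $b/(1-b)$. Reweight this measure by a density proportional to $R^{f/2}$, or to $R^{-f/2}$. All conditional odds change by a factor between $R^{-1/2}$ and $R^{1/2}$, so both new measures are $I$-sources. The probabilities $d'$ and $c'$ that they give to $f=1$ satisfy $d'(1-c')=Rc'(1-d')$. Now let $f$ run through tables with $I[f]\subseteq[c,d]^\eta$, $\eta\to0$. In the limit along a subsequence the same equation holds with $c'\ge c$ and $d'\le d$, which gives the inequality.
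\end{proof}

The second is the martingale extractor of~\cite{BEG}.

\begin{Fact}\label{flat}
If $I$ has empty interior in $\Delta(\Sigma)$, then $I\Rightarrow\{q\}$ for every $q\in\Delta(\Gamma)$.
\end{Fact}
\begin{proof}
There is $\psi:\Sigma\to\R$ with $\max|\psi|=1$ and $p\cdot\psi=0$ for all $p\in I$. Under every $I$-source, $\sum_{i\le n}\psi(x_i)$ is a martingale whose increments have conditional variance at least $m$. Given $0<\theta<1$, stop it when it leaves $(-\theta N,(1-\theta)N)$. By optional stopping it leaves at the top with probability $\theta+O(1/N)$, and the expected exit time is at most $(N+1)^2/m$. Truncation after $N^3$ symbols changes the probability by $O(1/N)$. These bounds are uniform in the source. Applying $|\Gamma|-1$ such tables, or constant ones, to consecutive blocks approximates any $q$.
\end{proof}

\subsection{Partial tables}

One output symbol of a Turing functional is an object of the following kind.

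\begin{Definition}
A \emph{partial table} is a continuous function $\varphi$ from an open set $\dom\varphi\subseteq\Sigma^\omega$ to $\Gamma$. For $g:\Gamma\to[0,1]$ we extend $g\circ\varphi$ by zero outside $\dom\varphi$.
\end{Definition}

The obvious ways of making a partial table total can destroy its quality.

\begin{Example}
Take $I=I_\varepsilon$ and a large $N$. Let $\varphi(\seq{x})=x_1$ if most of $x_2,\dots,x_N$ are ones, and leave $\varphi$ undefined otherwise. Each output has probability at most $1/2+\varepsilon$ under every source, and some source makes $\varphi$ defined with probability close to one. If we output a default value when $\varphi$ is undefined, a source can almost force that value. If we start again on fresh bits, a source can almost force either value, by spoiling each attempt that begins with the other.
\end{Example}

Nevertheless, an almost equally good total table always exists.

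\begin{Theorem}\label{completion}
Let $g_1,\dots,g_k:\Gamma\to[0,1]$ and $\eta>0$. There is $\zeta>0$ with the following property. If $\varphi$ is a partial table and $\nu(\dom\varphi)>1-\zeta$ for at least one $I$-source $\nu$, then some table $f$ satisfies
$$\UE(g_i\circ f)\le\UE(g_i\circ\varphi)+\eta\qquad(1\le i\le k).$$
\end{Theorem}

To prove this we measure how far a vector of upper expectations is from being attained by a table. For $z\in\R^k$ put
$$t(z)=\inf_f\ \max_{1\le i\le k}\big(\UE(g_i\circ f)-z_i\big),$$
where $f$ ranges over all tables. The function $t$ is non-increasing in each coordinate, and $1$-Lipschitz for the Euclidean norm $|\cdot|$. It is at most $1$ on $[0,1]^k$. Constant tables show that
\begin{equation}\label{leaf}
t\big(g_1(\gamma),\dots,g_k(\gamma)\big)\le0\qquad(\gamma\in\Gamma).
\end{equation}

A \emph{step} is a family of vectors $z$ and $(z^a)_{a\in\Sigma}$ in $\R^k$ such that $z_i=\max_{p\in I}\sum_a p(a)z^a_i$ for each $i$. Adding the same vector to all members of a step gives another step.

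\begin{Fact}\label{sub}
Every step satisfies $t(z)\le\max_{p\in I}\sum_a p(a)\,t(z^a)$.
\end{Fact}
\begin{proof}
Given $\xi>0$, choose tables $f_a$ with $\UE(g_i\circ f_a)\le z_i^a+t(z^a)+\xi$ for all $i$. We may assume that they have the same input length. Put $f(aw)=f_a(w)$. By~\eqref{rec},
$$\UE(g_i\circ f)\le z_i+\max_{p\in I}\sum_a p(a)\,t(z^a)+\xi$$
for all $i$. Let $\xi\to0$.
\end{proof}

So $t$ does not decrease on average under \emph{some} $p\in I$. We need this for \emph{every} $p\in I$, since we have no control over the source $\nu$. We obtain it after modifying $t$. The first modification is the sup-convolution used in the theory of viscosity solutions~\cite{CIL}.

\begin{Lemma}\label{potential}
Suppose that $I$ has non-empty interior in $\Delta(\Sigma)$, and let $\eta>0$. There is a function $u$ on $[0,1]^k$ with $t\le u\le t+\eta/2$ such that, for all sufficiently large $L$, every step in $[0,1]^k$ and every $p\in I$ satisfy
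$$e^{Lu(z)}\le\sum_a p(a)\,e^{Lu(z^a)}.$$
\end{Lemma}
\begin{proof}
Choose $p^\circ\in I$ and $r_0\in(0,1)$ with $(1-r_0)p^\circ+r_0\Delta(\Sigma)\subseteq I$, and put $r=r_0m$. Suppose that $d:\Sigma\to\R$ satisfies $\max_{p\in I}p\cdot d=0$. Then $\min d\le0\le\max d$ and $(1-r_0)\,p^\circ\cdot d+r_0\max d\le0$. Hence
\begin{equation}\label{interior}
-p^\circ\cdot d\ \ge\ r_0(\max d-p^\circ\cdot d)\ \ge\ r(\max d-\min d)\ \ge\ r\max_a|d(a)|.
\end{equation}

Put $\kappa=\eta/(16k)$ and define
$$T(z)=\max_{v\in\R^k}\left(t(z+v)-\frac{|v|^2}{\eta}\right),\qquad W(z)=\kappa\sum_{i=1}^k(2-z_i)^2,\qquad u=T+W.$$
Since $t$ is $1$-Lipschitz, the maximum exists and $t\le T\le t+\eta/4$. Also $0\le W\le\eta/4$ on $[0,1]^k$. This gives the bounds on $u$.

Fix a step in $[0,1]^k$ and write
$$d^a=z^a-z,\qquad s=\max_{a,i}|d^a_i|,\qquad D_a=u(z^a)-u(z).$$
For each $i$ we have $\max_{p\in I}\sum_a p(a)d_i^a=0$. Let $v$ attain the maximum defining $T(z)$. No coordinate of $v$ is positive, since replacing a positive coordinate by zero would increase the expression being maximised. Using $v-d^a$ in the definition of $T(z^a)$, and expanding $W$, we get
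\begin{align}
T(z^a)-T(z)&\ge\frac2\eta\sum_i v_id_i^a-\frac{|d^a|^2}{\eta},\notag\\
W(z^a)-W(z)&=-2\kappa\sum_i(2-z_i)d_i^a+\kappa|d^a|^2.\label{Wexp}
\end{align}
The numbers $n_i=2\kappa(2-z_i)-2v_i/\eta$ do not depend on $a$ and are at least $2\kappa$. Adding the two lines gives
\begin{equation}\label{tangent}
D_a\ge-\sum_i n_id_i^a-\frac{ks^2}{\eta}.
\end{equation}
It follows that
\begin{equation}\label{mean}
\sum_a p(a)D_a\ge-\frac{ks^2}{\eta}\qquad\text{for every }p\in I.
\end{equation}

Next we bound $\max_aD_a$ from below in two ways. Average~\eqref{tangent} under $p^\circ$ and apply~\eqref{interior} to each coordinate. This gives
\begin{equation}\label{small}
\max_aD_a\ge2\kappa rs-\frac{ks^2}{\eta}.
\end{equation}
Fact~\ref{sub}, applied to the step translated by $v$, gives a $p^*\in I$ with
$$T(z)\le\sum_ap^*(a)\left(t(z^a+v)-\frac{|v|^2}{\eta}\right)\le\sum_ap^*(a)\,T(z^a).$$
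The linear term in~\eqref{Wexp} has non-negative average under $p^*$, so
\begin{equation}\label{large}
\max_aD_a\ge\sum_ap^*(a)D_a\ge\kappa ms^2.
\end{equation}
Put $s_0=\kappa r\eta/k$ and $c=\min(\kappa r,\kappa ms_0)$. Using~\eqref{small} when $s\le s_0$ and~\eqref{large} when $s>s_0$, we find that $\max_aD_a\ge cs$. The constant $c>0$ does not depend on the step.

Finally, $e^x\ge1+x$ for all $x$, and $e^x\ge1+x+x^2/2$ for $x\ge0$. Apply the second inequality to a letter maximising $D_a$, and the first to all other letters. By~\eqref{mean}, for every $p\in I$,
$$\sum_ap(a)\,e^{LD_a}\ge1-\frac{Lks^2}{\eta}+\frac{mL^2c^2s^2}{2}.$$
The right-hand side is at least $1$ whenever $L\ge2k/(\eta mc^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{completion}]
We may assume $\eta<1$. Suppose first that $I$ has empty interior, and take $\zeta=\eta/2$. Let $q$ be the distribution of $\varphi$ under $\nu$ conditioned on $\dom\varphi$. Then $\UE(g_i\circ\varphi)\ge q\cdot g_i-\zeta$. Fact~\ref{flat} supplies a table with $I[f]\subseteq\{q\}^{\eta/2}$, and this table is as required.

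Otherwise take $u$ and $L$ from Lemma~\ref{potential}, with $(\ln2)/L<\eta/2$, and put $\zeta=e^{-L}$. Define $z(\sigma)\in[0,1]^k$ by $z_i(\sigma)=\UE(g_i\circ\varphi\mid\sigma)$. By~\eqref{rec}, the vectors $z(\sigma)$ and $(z(\sigma a))_a$ form a step. So $\exp\big(Lu(z(\seq{x}(n)))\big)$ is a bounded submartingale under $\nu$.

If $\varphi(\seq{x})=\gamma$, then $z(\seq{x}(n))=(g_1(\gamma),\dots,g_k(\gamma))$ for all large $n$, and $u\le\eta/2$ at this point by~\eqref{leaf}. Everywhere on the cube, $u\le1+\eta/2$. Letting $n\to\infty$ gives
$$e^{Lt(z(\lambda))}\le e^{Lu(z(\lambda))}\le e^{L\eta/2}\left(1+\zeta e^L\right)=2e^{L\eta/2}.$$
Therefore $t(z(\lambda))<\eta$, and the definition of $t$ supplies the table.
\end{proof}

\noindent{\bf Comment.} The number $\zeta$ does not depend on $\varphi$, and in particular not on how many symbols $\varphi$ reads. This is what allows us to treat reductions with no computable bound on their use of the input.

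\section{The infinite case}\label{infinite}

Identifying $\mu$ with $(\mu_\sigma)_{\sigma\in\Sigma^*}$ makes the set of $I$-sources into the compact metrisable space $I^{\Sigma^*}$. By Baire's theorem its comeagre subsets are dense. We show that a comeagre set of sources defeats all reductions at once.

\subsection{From upper expectations to frequencies}

Call a sequence of functions $G_j:\Sigma^\omega\to[0,1]$ \emph{effective} if $G_j(\seq{x})=\sup_nG_j[\seq{x}(n)]$, where $G_j[\sigma]$ is a non-negative rational, computable from $j$ and $\sigma$, which does not decrease when $\sigma$ is extended.

\begin{Lemma}\label{generic}
Let $(G_j)$ be effective. Let $\Lambda$ be an infinite set of indices, not necessarily computable, such that
$$A(\sigma)=\lim_{j\to\infty,\ j\in\Lambda}\UE(G_j\mid\sigma)$$
exists for every $\sigma$. Then for a comeagre set of $I$-sources $\mu$, and for $\mu$-almost every $\seq{x}$,
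$$\lim_{n\to\infty}A(\seq{x}(n))\ \le\ H(\seq{x}):=\sup_S\ \limsup_{N\to\infty}\frac1N\sum_{i=1}^NG_{s_i}(\seq{x}),$$
where $S=\{s_1<s_2<\dots\}$ ranges over the infinite computable sets.
\end{Lemma}
\begin{proof}
The recursion~\eqref{rec} passes to the limit $A$. So under every $I$-source $A(\seq{x}(n))$ is a bounded supermartingale, and converges almost surely to a limit $A_\infty(\seq{x})$. For each $\sigma$ the function
$$a_\sigma(\mu)=\int_{[\sigma]}A_\infty\,d\mu=\inf_{n\ge|\sigma|}\ \sum_{\tau\in\Sigma^n,\ \sigma\sqsubseteq\tau}\mu([\tau])A(\tau)$$
is an infimum of continuous functions of $\mu$. Hence $C_{\sigma,\theta}=\{\mu : a_\sigma(\mu)\ge\theta\}$ is closed for each rational $\theta>0$.

A \emph{box} is a set of sources defined by requiring $\mu_\tau$ to lie in a given open ball, with rational centre and radius, for each of finitely many strings $\tau$. The boxes form a countable base. The main part of the proof is the following claim.

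\medskip
\noindent\emph{Claim. If $O\subseteq C_{\sigma,\theta}$ is a non-empty box, then $\int_{[\sigma]}H\,d\mu\ge\theta$ for all $\mu\in O$ outside a meagre set.}
\medskip

A \emph{plan} of depth $n\ge|\sigma|$ assigns a rational point of $I$ to each string of length less than $n$. We require these strings to include all those constrained by $O$, and the constraints to be satisfied. The set of plans is decidable. A source \emph{follows} a plan if it uses the assigned distributions; such a source belongs to $O$.

A plan $P$ of depth $n$ determines a rational probability $P(\tau)$ for each $\tau\in\Sigma^n$. Define its \emph{$j$-score} to be
$$\sum_{\tau\in\Sigma^n,\ \sigma\sqsubseteq\tau}P(\tau)\,G_j[\tau].$$
This number is computable and does not decrease when the plan is extended. It is at most $\int_{[\sigma]}G_j\,d\mu$ for every $\mu$ following $P$. We have:
\begin{quote}
$(*)$\quad For every plan $P$ and every rational $\xi>0$, there are arbitrarily large $j$ such that some extension of $P$ has $j$-score greater than $\theta-\xi$.
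\end{quote}
Indeed, let $\tau$ range as in the definition of the score. Then $\sum_\tau P(\tau)A(\tau)\ge\theta$, because $O\subseteq C_{\sigma,\theta}$. Hence $\sum_\tau P(\tau)\UE(G_j\mid\tau)>\theta-\xi$ for all large $j\in\Lambda$. Attaching a nearly optimal source after each $\tau$ gives a source $\mu$ following $P$ with $\int_{[\sigma]}G_j\,d\mu>\theta-\xi$. By monotone convergence, this inequality remains true with $G_j(\seq{x})$ replaced by $G_j[\seq{x}(n')]$ for a large $n'$. A close rational approximation to the finitely many new distributions involved gives the extension.

An index and an extension as in $(*)$ can be found by exhaustive search. The search needs neither $\Lambda$ nor $A$.

List all plans computably as $P_1,P_2,\dots$, each occurring infinitely often. We build finite sets $\emptyset=S_0\subset S_1\subset\cdots$. At stage $\ell$, start from $P_\ell$ and apply $(*)$ with $\xi=1/\ell$ a total of $\ell(|S_{\ell-1}|+1)$ times. Each time, extend the plan last obtained and use an index larger than all indices used so far. Let $S_\ell$ consist of $S_{\ell-1}$ and the new indices. The final plan $Q_\ell$ extends $P_\ell$ and has $j$-score greater than $\theta-1/\ell$ for every $j\in S_\ell\setminus S_{\ell-1}$. The infinite set $S=\bigcup_\ell S_\ell$ is enumerated in increasing order, so it is computable.

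The set
$$V_\ell=\left\{\mu\in O : \int_{[\sigma]}G_j\,d\mu>\theta-\frac1\ell\ \text{ for all }j\in S_\ell\setminus S_{\ell-1}\right\}$$
is open, because each integral is a supremum of continuous functions of $\mu$. It contains every source following $Q_\ell$. Every non-empty open subset of $O$ contains all the sources following some plan. Thus $\bigcup_{\ell\ge\ell_0}V_\ell$ is dense in $O$ for each $\ell_0$, and all $\mu\in O$ outside a meagre set belong to infinitely many $V_\ell$.

The indices added at stage $\ell$ make up a fraction at least $\ell/(\ell+1)$ of $S_\ell$. For such $\mu$, the reverse Fatou lemma therefore gives
$$\int_{[\sigma]}H\,d\mu\ \ge\ \limsup_{\ell\to\infty}\frac1{|S_\ell|}\sum_{j\in S_\ell}\int_{[\sigma]}G_j\,d\mu\ \ge\ \theta.$$
This proves the claim.

Now discard the boundaries of all the closed sets $C_{\sigma,\theta}$, and the exceptional sets in the claim for all $\sigma$, $\theta$ and $O$. The union of the discarded sets is meagre. If a remaining source belongs to $C_{\sigma,\theta}$, then it belongs to a box inside $C_{\sigma,\theta}$. It therefore satisfies $\int_{[\sigma]}(H-A_\infty)\,d\mu\ge0$ for every $\sigma$. By L\'evy's martingale convergence theorem, $H\ge A_\infty$ almost surely.
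\end{proof}

\subsection{Reductions and tables}

We can now prove the main result.

\begin{Theorem}\label{main}
Let $I$ be a tolerance set. For a comeagre set of $I$-sources $\mu$, and for $\mu$-almost every $\seq{x}$, every sequence $\seq{y}$ over a finite alphabet that is computable from $\seq{x}$ satisfies
$$I\Rightarrow F(\seq{y}).$$
\end{Theorem}
\begin{proof}
There are countably many alphabet sizes and Turing functionals, so it suffices to treat one functional $\Phi$ with outputs in $\Gamma$. Let $X$ be the Borel set of inputs on which $\Phi$ is total. Each $\varphi_j(\seq{x})=\Phi^{\seq{x}}(j)$ is a partial table whose domain contains $X$.

For rational $g:\Gamma\to[0,1]$ the sequence $G_j=g\circ\varphi_j$ is effective. To see this, let $G_j[\sigma]=g(\gamma)$ if $\Phi$, on input $j$ with oracle $\sigma$, outputs $\gamma$ within $|\sigma|$ steps, and let $G_j[\sigma]=0$ otherwise. A diagonal argument gives an infinite set $\Lambda$ along which
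$$A_g(\sigma)=\lim_{j\in\Lambda}\UE(g\circ\varphi_j\mid\sigma)$$
exists for all $\sigma$ and all rational $g$.

Let $\mu$ belong to the comeagre sets given by Lemma~\ref{generic} for all these $g$. By that lemma, equation~\eqref{support} and L\'evy's zero--one law, $\mu$-almost every $\seq{x}\in X$ satisfies
\begin{equation}\label{limits}
\lim_nA_g(\seq{x}(n))\le h(g)\ \text{ for all rational }g,\qquad\lim_n\mu\big(X\mid[\seq{x}(n)]\big)=1,
\end{equation}
where $\seq{y}=\Phi^{\seq{x}}$ and $h=h_{F(\seq{y})}$.

Fix such an $\seq{x}$ and $\eta>0$. Let $g_1,\dots,g_k$ be a rational $\eta$-net of $[0,1]^\Gamma$ in the maximum norm, and take $\zeta$ from Theorem~\ref{completion}. By~\eqref{limits}, some prefix $\sigma$ of $\seq{x}$ has $\mu(X\mid[\sigma])>1-\zeta$ and $A_{g_i}(\sigma)<h(g_i)+\eta$ for all $i$. Choose $j\in\Lambda$ so large that $\UE(g_i\circ\varphi_j\mid\sigma)<h(g_i)+\eta$ for all $i$.

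The continuation of $\mu$ after $\sigma$ is an $I$-source. Under it the partial table $\seq{x}'\mapsto\varphi_j(\sigma\seq{x}')$ is defined with probability greater than $1-\zeta$. Theorem~\ref{completion} gives a table $f$ with $\UE(g_i\circ f)\le h(g_i)+2\eta$ for all $i$. Consequently $q\cdot g\le h(g)+4\eta$ for all $q\in I[f]$ and all $g:\Gamma\to[0,1]$. By~\eqref{dist}, $I[f]\subseteq F(\seq{y})^{4\eta}$. As $\eta$ was arbitrary, $I\Rightarrow F(\seq{y})$.
\end{proof}

To state the converse for individual sequences we use tests for a class of measures, in the manner of Levin~\cite{Levin}; compare~\cite{CB} for intervals.

\begin{Definition}
An \emph{$I$-test} is a uniformly computably enumerable sequence of open sets $U_n$ with $\mu(U_n)\le2^{-n}$ for every $I$-source $\mu$. A sequence is \emph{$I$-random} if it lies outside $\bigcap_nU_n$ for every $I$-test.
\end{Definition}

There are only countably many tests, so every $I$-source almost surely produces an $I$-random sequence.

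\begin{Theorem}\label{equiv}
Let $I\subseteq\Delta(\Sigma)$ be a tolerance set and $J\subseteq\Delta(\Gamma)$ a rational polytope. The following are equivalent.
\begin{enumerate}
\item[\rm(a)] $I\Rightarrow J$.
\item[\rm(b)] Some everywhere total Turing functional maps every $I$-random sequence to a sequence $\seq{y}$ with $F(\seq{y})\subseteq J$.
\item[\rm(c)] Every $I$-random sequence computes a sequence $\seq{y}$ with $F(\seq{y})\subseteq J$.
\item[\rm(d)] For every $I$-source, with positive probability the generated sequence computes a sequence $\seq{y}$ with $F(\seq{y})\subseteq J$.
\end{enumerate}
\end{Theorem}
\begin{proof}
Clearly (b) implies (c), and (c) implies (d). Applying (d) to a source from Theorem~\ref{main} gives (a).

Assume (a). The distribution of a table is affine in each $\mu_\sigma$ separately, and $J^{1/n}$ is a rational polytope. So the inclusion $I[f]\subseteq J^{1/n}$ can be decided by checking the finitely many choices of vertices of $I$ for the relevant $\mu_\sigma$. We can therefore compute tables $f_n$ with $I[f_n]\subseteq J^{1/n}$. Apply $f_1,f_2,\dots$ to consecutive disjoint blocks of the input to obtain $y_1,y_2,\dots$. Given the earlier blocks, the distribution of $y_n$ lies in $J^{1/n}$.

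Fix an infinite computable $S$, a rational $g:\Gamma\to[0,1]$ and a rational $\xi>0$. By the Azuma--Hoeffding inequality, the event
$$\sum_{i=1}^N\left(g(y_{s_i})-h_J(g)-\frac1{s_i}\right)\ge\xi N$$
has probability at most $e^{-2\xi^2N}$ under every $I$-source. These events form a computable sequence of clopen sets, so suitable tail unions of them form an $I$-test. An $I$-random input thus belongs to only finitely many of them. By~\eqref{support} we get $h_{F(\seq{y})}(g)\le h_J(g)$ for all rational $g$. By continuity and~\eqref{dist}, $F(\seq{y})\subseteq J$.
\end{proof}

\noindent{\bf Comment.} Taking $J=I$ and each $f_n$ to be the identity on $\Sigma$, the last paragraph also shows that
\begin{equation}\label{self}
F(\seq{x})\subseteq I\qquad\text{for every $I$-random }\seq{x}.
\end{equation}

\subsection{The bias of a Turing degree}

For bits, Theorem~\ref{main} gives explicit bounds.

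\begin{Corollary}\label{odds}
Let $0<a<b<1$ be rational and $R=\frac{b(1-a)}{a(1-b)}$. For a comeagre set of $[a,b]$-sources, almost surely every $\seq{y}\in B^\omega$ computable from the generated sequence satisfies
$$\bias(\seq{y})\ge\frac12\cdot\frac{\sqrt R-1}{\sqrt R+1}.$$
\end{Corollary}
\begin{proof}
Put $e=\bias(\seq{y})$. Theorem~\ref{main} gives $[a,b]\Rightarrow[1/2-e,1/2+e]$. By Fact~\ref{sv}, $(1+2e)^2\ge R(1-2e)^2$.
\end{proof}

\begin{Corollary}\label{degree}
For every rational $0<\varepsilon<1/2$ there is an $I_\varepsilon$-random sequence $\seq{x}$ with
$$\bias(\seq{x})=\min\{\bias(\seq{y}) : \seq{y}\in B^\omega\text{ is computable from }\seq{x}\}=\varepsilon.$$
For a comeagre set of $I_\varepsilon$-sources, almost every generated sequence has this property.
\end{Corollary}
\begin{proof}
For $I_\varepsilon$ the bound in Corollary~\ref{odds} equals $\varepsilon$. By~\eqref{self}, $\bias(\seq{x})\le\varepsilon$.
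\end{proof}

For these sequences, no post-processing leaves less bias than doing nothing.

\subsection{Normalisation of a source with drifting bias}

We return to the model of~\cite{AC}. Fix rationals $p_0,p_1,\beta,\delta$ with $p_0+p_1=1$ and $0<\delta\le\beta<\min(p_0,p_1)$. A measure $\mu$ on $B^\omega$ is a \emph{drifting source} if
$$|\mu_\sigma-p_1|\le\beta\quad\text{and}\quad|\mu_{\sigma i}-\mu_\sigma|\le\delta\qquad(\sigma\in B^*,\ i\in B).$$
The independent sources of~\cite{AC} are those for which $\mu_\sigma$ depends only on $|\sigma|$. Their analysis is governed by the constant
$$\alpha=\frac{\delta}{2\left[p_0p_1-\beta(\beta-\delta)-|p_0-p_1|(\beta-\delta/2)\right]}.$$
Once the drift may depend on past bits, this constant governs all algorithms.

\begin{Theorem}\label{drift}
For every drifting source, von Neumann normalisation almost surely produces an infinite sequence of bias at most $\alpha/2$. There is a drifting source for which, almost surely, every binary sequence computable from the generated sequence has bias at least
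$$\frac{\alpha}{2\left(1+\sqrt{1-\alpha^2}\right)}>\frac\alpha4.$$
\end{Theorem}
\begin{proof}
By symmetry assume $p_1\ge p_0$. Put $b=p_1+\beta$, $a=b-\delta$ and $R=\frac{b(1-a)}{a(1-b)}$. The denominator of $\alpha$ equals $b(1-a)+a(1-b)$, so $\alpha=(R-1)/(R+1)$. Every $[a,b]$-source is a drifting source. Substituting $R=(1+\alpha)/(1-\alpha)$ in Corollary~\ref{odds} gives the lower bound.

The derivative of $\ln(p/(1-p))$ is convex and symmetric about $1/2$. So any two points of $[p_1-\beta,p_1+\beta]$ at distance at most $\delta$ have odds ratio at most $R$. Put $p=\mu_\sigma$ and $p'=\min(\mu_{\sigma0},\mu_{\sigma1})$. Then
$$\frac{\mu([\sigma10])}{\mu([\sigma01])}=\frac{p(1-\mu_{\sigma1})}{(1-p)\mu_{\sigma0}}\le\frac{p(1-p')}{(1-p)p'}\le R.$$
Using the maximum in place of the minimum shows that the ratio is at least $1/R$.

Unequal pairs have conditional probability bounded away from zero, so the output is almost surely infinite. Now sum $\mu([\sigma10])$ and $\mu([\sigma01])$ over all $\sigma$ of even length that normalise to a given string. We find that the next output bit has conditional odds in $[1/R,R]$. Hence the output is an $I_{\alpha/2}$-source, and~\eqref{self} applies.
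\end{proof}

The lower bound needs the dependence on past bits. For independent drifting bits, the parities of consecutive blocks of growing length almost surely form a sequence of bias zero.

\begin{OpenQ}
What is the exact optimal worst-case bias for drifting sources, between the two bounds of Theorem~\ref{drift}?
\end{OpenQ}

\section{Role of the direction of time}\label{time}

One might suspect that Theorem~\ref{main} reflects a general principle, valid for any reasonable class of sources. It does not. Fix $0<\varepsilon<1/2$, and call $\mu$ a \emph{backward source} if, for every $n$,
$$\mu(x_n=1\mid x_{n+1},x_{n+2},\dots)\in I_\varepsilon\quad\text{almost surely}.$$
The possible distributions of the first $n$ bits of a backward source are exactly the reversals of those of an $I_\varepsilon$-source. Tables therefore have the same power for the two classes. In particular, none guarantees a bias below $\varepsilon$.

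Cut $\seq{x}\in B^\omega$ into blocks of lengths $1,2,3,\dots$. Write the $j$th block as $c_jw_j$, with $c_j\in B$ and $w_j\in B^{j-1}$. Define $\Psi(\seq{x})=\seq{y}$ by
$$y_j=c_j+\langle w_j,\seq{y}(j-1)\rangle\pmod2,$$
where $\langle\cdot,\cdot\rangle$ is the inner product. Using the output so far as the seed for the next block is an idea from block-source extraction~\cite{NZ}. Deterministic condensers with constant entropy gap, for finite block sources, were constructed in~\cite{DMOZ}.

\begin{Theorem}\label{backward}
For every backward source, the distribution of $\Psi(\seq{x})$ is absolutely continuous with respect to $\mu_L$. In particular, $\Psi(\seq{x})$ is almost surely Martin-L\"of random, and so has bias zero.
\end{Theorem}
\begin{proof}
Let $\mathcal F_j$ be the $\sigma$-algebra generated by the blocks after the $j$th. For $v\in B^{j-1}$ put
$$b_j(v)=E\left((-1)^{c_j+\langle w_j,v\rangle}\,\middle|\,\mathcal F_j\right).$$
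Choose an even $k>0$ such that $\theta=(1/2+\varepsilon)(1+(2\varepsilon)^k)<1$.

Condition on $\mathcal F_j$, take $k$ independent copies of block $j$, and add them modulo $2$. Reveal the copies together from right to left. Each bit of the sum is zero with conditional probability at most $(1+(2\varepsilon)^k)/2$; this reduction of bias by addition goes back to~\cite{SV}. By Fourier inversion, $2^j$ times the probability that the sum is $0^j$ equals the sum of the $k$th powers of all Fourier coefficients of the block's conditional distribution. Hence
$$\sum_vb_j(v)^k\le\left(1+(2\varepsilon)^k\right)^j.$$
Call $v\in B^{j-1}$ \emph{bad} if $|b_j(v)|>j^{-2}$. The set of bad strings of this length is $\mathcal F_j$-measurable and has at most $j^{2k}(1+(2\varepsilon)^k)^j$ elements.

For a fixed $v\in B^N$, the event $\seq{y}(N)=v$ is the intersection of the events
$$E_i=\{c_i+\langle w_i,v_1\dots v_{i-1}\rangle\equiv v_i\pmod 2\},\qquad1\le i\le N.$$
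Each $E_i$ is $\mathcal F_{i-1}$-measurable. It prescribes $c_i$ as a function of later bits, so $\mu(E_i\mid\mathcal F_i)\le1/2+\varepsilon$. Conditioning successively on $\mathcal F_1,\mathcal F_2,\dots$ gives $\mu(\seq{y}(N)=v\mid\mathcal F_N)\le(1/2+\varepsilon)^N$.

Say that round $j$ \emph{fails} if $\seq{y}(j-1)$ is bad. Since $\mathcal F_j\subseteq\mathcal F_{j-1}$, the last two estimates give
\begin{equation}\label{fail}
\mu(\text{round $j$ fails})\le2j^{2k}\theta^j.
\end{equation}

Now fix $L\le N$. For $i>L$, add to $E_i$ the requirement that $v_1\dots v_{i-1}$ is not bad. The new event is still $\mathcal F_{i-1}$-measurable, and its probability given $\mathcal F_i$ is at most $(1+i^{-2})/2$. Since $\prod_{i\ge1}(1+i^{-2})<4$, successive conditioning gives
\begin{equation}\label{dominate}
\mu\big(\seq{y}(N)=v\text{ and no round $j$ with $L<j\le N$ fails}\big)\le2^{L+2-N}.
\end{equation}
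For every open $U\subseteq B^\omega$ it follows that
$$\mu\left(\Psi^{-1}(U)\right)\le2^{L+2}\mu_L(U)+\sum_{j>L}2j^{2k}\theta^j.$$
Given a $\mu_L$-null set, first take $L$ large, and then cover the set by an open $U$ of sufficiently small measure. This shows that its preimage is $\mu$-null.
\end{proof}

The same estimates clarify Corollary~\ref{degree}. For ordinary $I_\varepsilon$-sources, any one Schnorr test announced in advance can be passed. Recall that the set covered by a Schnorr test is contained in $\limsup_nC_n$, for some computable sequence of clopen sets $C_n$ such that $\sum_n\mu_L(C_n)$ is finite and computable~\cite{DH}.

\begin{Proposition}\label{onetest}
For every such sequence $(C_n)$ there is a total Turing functional whose output, for every $I_\varepsilon$-source, almost surely belongs to only finitely many $C_n$.
\end{Proposition}
\begin{proof}
Compute $N_1<N_2<\cdots$ with $\sum_{n\ge N_\ell}\mu_L(C_n)\le2^{-4\ell^2}$. Choose $M_\ell\ge\ell$ computably so that every $C_n$ with $n<N_{\ell+1}$ depends only on the first $M_1+\dots+M_\ell$ bits. Cut the input into segments of lengths $M_\ell(M_\ell+1)/2$. Reverse the $\ell$th segment, apply the first $M_\ell$ rounds of $\Psi$ to it, and concatenate the results.

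Given the earlier segments, a reversed segment followed by independent fair bits is a backward source. Call segment $\ell$ exceptional if one of its rounds $j$ with $\ell<j\le M_\ell$ fails for this source. By~\eqref{fail} and the Borel--Cantelli lemma, almost surely only finitely many segments are exceptional.

Fix $\ell_0<\ell$. Consider the event that no segment after the $\ell_0$th is exceptional and that the output lies in some $C_n$ with $N_\ell\le n<N_{\ell+1}$. Apply~\eqref{dominate} to segment $i$ with $L=i$, for $\ell_0<i\le\ell$. Since $\sum_{i\le\ell}(i+2)\le3\ell^2$, the event has probability at most
$$2^{M_1+\dots+M_{\ell_0}}\cdot2^{3\ell^2}\cdot2^{-4\ell^2}.$$
This is summable in $\ell$ for each $\ell_0$, and the Borel--Cantelli lemma completes the proof.
\end{proof}

\section{Conclusions}

For sources constrained only by a tolerance set, the worst-case problem of un-biasing an infinite sequence is equivalent to the problem of un-biasing one symbol with a finite table. Unbounded memory, unbounded waiting and the freedom to choose the algorithm afterwards give no advantage. For Santha--Vazirani bits the bias cannot be reduced at all in the worst case. For slow, history-dependent drift, von Neumann's procedure is within a factor of two of every competitor.

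Proposition~\ref{onetest} and Corollary~\ref{degree} together give a precise form to the warning in~\cite{AC} about symptoms of randomness. Post-processing can be designed to pass any prescribed Schnorr test. Yet for a comeagre set of sources, whatever post-processing is used, the full bias is almost surely still visible along suitable computable sets of positions.

These are statements about what the assumptions on a QRNG can guarantee. Comeagreness is not a claim that such sources are physically likely, and additional assumptions, such as the backward condition of Theorem~\ref{backward}, can change the answer completely. We have not treated output rates. We leave open whether Theorem~\ref{equiv} extends to polytopes $I$ that allow zero probabilities, and whether its output can always be made $J$-random when $J$ is a tolerance set.

\begin{thebibliography}{99}

\bibitem{AC} A.~A. Abbott and C.~S. Calude. Von Neumann normalisation of a quantum random number generator. \emph{Computability}, 1:59--83, 2012. arXiv:1101.4711.

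\bibitem{BEG} S.~Beigi, O.~Etesami and A.~Gohari. Deterministic randomness extraction from generalized and distributed Santha--Vazirani sources. \emph{SIAM J. Comput.}, 46:1--36, 2017.

\bibitem{BM} L.~Bienvenu and B.~Monin. Von Neumann's biased coin revisited. In \emph{Proc. 27th Symposium on Logic in Computer Science}, 2012.

\bibitem{CIL} M.~G. Crandall, H.~Ishii and P.-L. Lions. User's guide to viscosity solutions of second order partial differential equations. \emph{Bull. Amer. Math. Soc.}, 27:1--67, 1992.

\bibitem{CB} G.~de Cooman and J.~De Bock. Randomness is inherently imprecise. \emph{Internat. J. Approx. Reason.}, 141:28--68, 2022. arXiv:2103.00071.

\bibitem{DMOZ} D.~Doron, D.~Moshkovitz, J.~Oh and D.~Zuckerman. Almost Chor--Goldreich sources and adversarial random walks. In \emph{Proc. 55th ACM Symposium on Theory of Computing}, 2023.

\bibitem{DH} R.~G. Downey and D.~R. Hirschfeldt. \emph{Algorithmic Randomness and Complexity}. Springer, 2010.

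\bibitem{FHPVW} L.~Fortnow, J.~M. Hitchcock, A.~Pavan, N.~V. Vinodchandran and F.~Wang. Extracting Kolmogorov complexity with applications to dimension zero-one laws. \emph{Inform. and Comput.}, 209:627--636, 2011.

\bibitem{FK} C.~E. Freer and B.~Kjos-Hanssen. Randomness extraction and asymptotic Hamming distance. \emph{Log. Methods Comput. Sci.}, 9(3), 2013. arXiv:1008.0821.

\bibitem{GM} N.~Greenberg and J.~S. Miller. Diagonally non-recursive functions and effective Hausdorff dimension. \emph{Bull. London Math. Soc.}, 43:636--654, 2011.

\bibitem{Levin} L.~A. Levin. On the notion of a random sequence. \emph{Soviet Math. Dokl.}, 14:1413--1416, 1973.

\bibitem{Miller} J.~S. Miller. Extracting information is hard: a Turing degree of non-integral effective Hausdorff dimension. \emph{Adv. Math.}, 226:373--384, 2011.

\bibitem{NZ} N.~Nisan and D.~Zuckerman. Randomness is linear in space. \emph{J. Comput. System Sci.}, 52:43--52, 1996.

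\bibitem{RVW} O.~Reingold, S.~Vadhan and A.~Wigderson. A note on extracting randomness from Santha--Vazirani sources. Manuscript, 2004.

\bibitem{SV} M.~Santha and U.~V. Vazirani. Generating quasi-random sequences from semi-random sources. \emph{J. Comput. System Sci.}, 33:75--87, 1986.

\bibitem{vN} J.~von Neumann. Various techniques used in connection with random digits. \emph{National Bureau of Standards Applied Mathematics Series}, 12:36--38, 1951.

\end{thebibliography}

\end{document}
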